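\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcT}{\mathcal{T}}
\def\trans{\intercal}
\DeclareMathOperator*{\softmax}{smax^{\beta}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Softmax Inference on Optimal Dynamic Policies via Direct Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for an optimal dynamic treatment regime are hard to construct, because backward induction takes a maximum over treatments and the maximum has a kink wherever treatments tie. Chen, Austern and Syrgkanis proved that replacing it with a softmax, with a suitably growing temperature parameter, makes the two-period $g$-estimator asymptotically linear. We give a short proof of their theorem, for the same estimator and the whole range of temperatures, with ties allowed and without sample splitting. One elementary inequality shows that the fitted softmax agrees, up to an average error of $o_p(n^{-1/2})$, with a fixed linear function of the estimated parameter. Both periods then reduce to least squares on residuals. The proof never differentiates the softmax, and it needs neither a smoothed target parameter nor a theory of moment equations that change with the sample size.
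\end{abstract}

\section{Introduction}

A physician who prescribes a first therapy knows that a second may follow, and the best first choice depends on how the second will be made. Records of past patients can be used to learn both decisions. Before changing practice on the basis of such records, one wants to know how precisely the effects of the decisions have been estimated. This is most delicate in a common situation: for some patients, several therapies are equally good.

We work in the two-period setting of Chen, Austern and Syrgkanis \cite{cas}. The data are $n$ independent copies of $Z=(S,T_1,X,T_2,Y)$. A unit starts in state $S$, receives treatment $T_1$, moves to state $X$, receives treatment $T_2$ and produces outcome $Y$. Treatments belong to a set $\mcT$ of fixed size $K$. The main theorem of \cite{cas} says that a softmax version of $g$-estimation gives asymptotically linear estimates of the structural parameters of the optimal policy in both periods.

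Our goal is a simpler proof of that theorem. The original proof compares the softmax at the estimated parameter with the softmax at the true parameter, and then compares the latter with the maximum. We compare the fitted softmax directly with the plain average of the fitted scores over the truly optimal treatments. This average is linear in the parameter, does not involve the temperature, and equals the maximum at the true parameter. After this one comparison, only linear regression remains.

The complete proof consists of two lemmas and a calculation with the normal equations, and it occupies Appendices~\ref{app:softmax}--\ref{app:main}. Beyond elementary probability, it uses only the textbook symmetrization and contraction inequalities.

\section{Related Literature}

Optimal regimes were given a semi-parametric treatment by Murphy \cite{murphy} and Robins \cite{robins}, and Robins identified ties as a source of non-regularity. Methods of inference that tolerate ties include the $m$-out-of-$n$ bootstrap \cite{clz}, adaptive confidence intervals \cite{laber} and online one-step estimation \cite{lvdl}. We state our margin condition in the form used in \cite{lvdl}.

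The estimator, the theorem and the influence functions below are due to \cite{cas}. Their proof introduces a smoothed parameter $\theta_0^\beta$ and bounds its bias. It then proves a general theorem on moment equations with a growing parameter, under six high-level assumptions, and verifies each assumption. The verification requires a uniform bound on the gradient of the softmax, the limit of that gradient, and a bound on the Hessian. The second period expansion is imported from \cite{cnss} and a localized concentration inequality from \cite{fs}. We use none of these steps. We do keep an important idea of \cite{cas}: a treatment with suboptimality gap $\Delta$ has softmax weight at most $e^{-\beta\Delta}$, which leads to an error of order $\beta^{-1-\delta}$ when small positive gaps are rare.

The closest later work is by Whitehouse, Chen, Austern and Syrgkanis \cite{wcas}, whose 2026 version incorporates \cite{cas} and also treats non-parametric $Q$-functions. The argument they outline again balances a smoothing bias against a second-order Taylor remainder. They observe that their limiting influence function is the one for evaluating the policy that breaks ties uniformly at random. Our proof takes this policy as its starting point. Softmax smoothing has also been carried over to Markov decision processes \cite{wei,lu}.

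Our handling of the nuisance regressions is the familiar residual-on-residual argument of \cite{robinson,dml}, which was applied to $g$-estimation in \cite{ls}, together with the star-hull rescaling used in the theory of local Rademacher complexities \cite{bbm}. We prove what we need and claim no novelty for that part.

\section{Identification via G-Estimation}

A blip effect is the gain from giving a treatment in place of the baseline treatment $0$, when later decisions are made optimally. As in \cite{cas}, the second and first period blip effects are $\psi_0^\trans\phi(t,X)$ and $\theta_0^\trans\mu(t,S)$, for known feature maps $\phi,\mu$ with values in $\R^d$ that vanish at $t=0$. Write $\Phi=\phi(T_2,X)$ and $M=\mu(T_1,S)$, and define
\begin{align*}
h^*(X)&=\E(Y\mid X), & r^*(X)&=\E(\Phi\mid X), & \tilde\Phi&=\Phi-r^*(X), & \Sigma_2&=\E(\tilde\Phi\tilde\Phi^\trans),\\
q^*(S)&=\E(Y\mid S), & p_1^*(S)&=\E(M\mid S), & \tilde M&=M-p_1^*(S), & \Sigma_1&=\E(\tilde M\tilde M^\trans).
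\end{align*}
The structural parameters solve the $g$-estimation equations \cite{robins,cas}
\begin{equation}\label{eq:id}
\E\{\tilde\Phi\,(Y-\psi_0^\trans\Phi)\}=0,\qquad
\E\Big[\tilde M\Big\{Y-\psi_0^\trans\Phi+\max_{t}\psi_0^\trans\phi(t,X)-\theta_0^\trans M\Big\}\Big]=0.
\end{equation}
The causal model plays no further role, so \eqref{eq:id} may be read as the definition of $\psi_0$ and $\theta_0$.

\section{Ties and the Softmax Approximation}

Define the suboptimality gaps, the set of optimal treatments, and their average feature vector:
\[
\Delta_t=\max_{s}\psi_0^\trans\phi(s,X)-\psi_0^\trans\phi(t,X),\qquad
\mcM=\{t:\Delta_t=0\},\qquad
\phi_\infty(X)=\frac1{|\mcM|}\sum_{t\in\mcM}\phi(t,X).
\]
Thus $\psi_0^\trans\phi_\infty(X)=\max_t\psi_0^\trans\phi(t,X)$. The softmax with temperature parameter $\beta>0$ is
\[
\softmax_t v_t=\frac{\sum_{t\in\mcT}v_t\,e^{\beta v_t}}{\sum_{t\in\mcT}e^{\beta v_t}}.
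\]
To see why it helps, suppose that two treatments tie at $0$ and that their fitted scores are $0$ and $v$, with $v$ of order $n^{-1/2}$. The maximum $\max(0,v)$ is not approximately linear at any scale. The softmax is $v/2+O(\beta v^2)$, so it is the average of the two scores up to $o(n^{-1/2})$ when $\beta=o(n^{1/2})$. Lemma~\ref{lem:softmax} shows in general that $\softmax_t\hat\psi^\trans\phi(t,X)$ can be replaced by $\hat\psi^\trans\phi_\infty(X)$.

\section{Estimation Procedure and Main Theorem}\label{sec:main}

We write $\En$ for the sample average and $\|\cdot\|$ for the Euclidean norm. For a possibly data-dependent function $g$, we put $\|g\|_2^2=\E_Z\|g(Z)\|^2$, where $\E_Z$ integrates over a fresh observation with the sample held fixed. The estimator of \cite{cas} has two steps, and every regression in it may use the full sample.

\paragraph{Step 1: Second period.} Fit $\hat h,\hat r$ to $h^*,r^*$. With $\check Y=Y-\hat h(X)$ and $\check\Phi=\Phi-\hat r(X)$, let $\hat\psi$ solve
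\begin{equation}\label{eq:psihat}
\En\{\check\Phi\,(\check Y-\psi^\trans\check\Phi)\}=0.
\end{equation}

\paragraph{Step 2: First period.} Fit $\hat q,\hat p_1$ to $q^*,p_1^*$. For $\psi\in\R^d$ put
\[
F_\psi=\psi^\trans\Phi-\softmax_t\psi^\trans\phi(t,X),\qquad p^*_{2,\beta,\psi}(S)=\E(F_\psi\mid S).
\]
Let $\hat p_{2,\beta,\psi}$ be the fit obtained by regressing $F_\psi$ on $S$, and set $\hat p_2=\hat p_{2,\beta,\hat\psi}$. With $\hat Y=Y-\hat q(S)$ and $\hat M=M-\hat p_1(S)$, let $\hat\theta^\beta$ solve
\begin{equation}\label{eq:thetahat}
\En\big[\hat M\,\{\hat Y-F_{\hat\psi}+\hat p_2(S)-\theta^\trans\hat M\}\big]=0.
\end{equation}

The complexity of the fits is measured as follows. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the data, and let $\mathrm{star}(\mcF)=\{\lambda f:f\in\mcF,\ 0\le\lambda\le1\}$. We call $\kappa_n>0$ a \emph{critical radius} of $\mcF$ if
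\begin{equation}\label{eq:crit}
\E\sup\big\{|\En(\varepsilon f)|:\ f\in\mathrm{star}(\mcF),\ \|f\|_2\le\kappa_n\big\}\le\kappa_n^2 .
\end{equation}

\begin{assumption}[Regularity]\label{ass:reg}
For a constant $B$, the variables $|Y|$, $\|M\|$ and $\max_t\|\phi(t,X)\|$ are almost surely at most $B$. The matrices $\Sigma_1$ and $\Sigma_2$ are invertible.
\end{assumption}

\begin{assumption}[Margin and Temperature]\label{ass:margin}
There are $L,\delta>0$ such that $\Pr(0<\Delta_t\le x)\le Lx^\delta$ for all $t\in\mcT$ and $x>0$. The deterministic sequence $\beta=\beta_n$ satisfies $\beta=\omega(n^{1/\{2(1+\delta)\}})$ and $\beta=o(n^{1/2})$.
\end{assumption}

\begin{assumption}[Nuisance Rates and Complexity]\label{ass:nuis}
For some neighborhood $\mathcal N$ of $\psi_0$, each of
\[
\|\hat h-h^*\|_2,\quad\|\hat r-r^*\|_2,\quad\|\hat q-q^*\|_2,\quad\|\hat p_1-p_1^*\|_2,\quad
\sup_{\psi\in\mathcal N}\|\hat p_{2,\beta,\psi}-p^*_{2,\beta,\psi}\|_2
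\]
is $o_p(n^{-1/4})$. Each coordinate of $(\hat h,\hat r,\hat q,\hat p_1,\hat p_2)$ lies in a deterministic class $\mcG_n$ of functions bounded by $B$, such that $\mcG_n-g^*$ or $\mcG_n-\mcG_n$ has a critical radius $o(n^{-1/4})$. Here $g^*$ is the corresponding coordinate of $(h^*,r^*,q^*,p_1^*,p^*_{2,\beta,\psi_0})$.
\end{assumption}

The probability of an exact tie is unrestricted. To state the influence functions, put $D=\Phi-\phi_\infty(X)$ and $p_2^*(S)=\E(\psi_0^\trans D\mid S)$, and define the residuals
\[
U_2=Y-h^*(X)-\psi_0^\trans\tilde\Phi,\qquad
U_1=Y-q^*(S)-\{\psi_0^\trans D-p_2^*(S)\}-\theta_0^\trans\tilde M .
\]

\begin{theorem}[Main Theorem; Theorem 1 of \cite{cas}]\label{thm:main}
Under Assumptions~\ref{ass:reg}--\ref{ass:nuis},
\[
n^{1/2}(\hat\psi-\psi_0)=n^{-1/2}\sum_{i=1}^n\rho_\psi(Z_i)+o_p(1),\qquad
n^{1/2}(\hat\theta^\beta-\theta_0)=n^{-1/2}\sum_{i=1}^n\rho_\theta(Z_i)+o_p(1),
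\]
with the bounded, mean-zero influence functions
\[
\rho_\psi=\Sigma_2^{-1}\tilde\Phi\,U_2,\qquad
\rho_\theta=\Sigma_1^{-1}\big\{\tilde M\,U_1-\E(\tilde MD^\trans)\,\rho_\psi\big\}.
\]
If $\hat\sigma_j^2$ is consistent for $\E(\rho_{\theta,j}^2)>0$, the interval $[\hat\theta^\beta_j\pm n^{-1/2}z_{1-\alpha/2}\hat\sigma_j]$ covers $\theta_{0,j}$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile. The same holds for the coordinates of $\psi_0$.
\end{theorem}

\begin{remark}[Comparison of hypotheses]
Theorem~\ref{thm:main} contains the original statement. There each $\Delta_t$ has a density at most $Hx^{\delta-1}$ on an interval $(0,c)$, with $0<\delta\le1$. This gives our margin condition with $L=\max(H/\delta,c^{-\delta})$. The original bounds $Y-q^*(S)$ instead of $Y$, but $q^*$ is an $L_2$ limit of the uniformly bounded fits $\hat q$, so $Y$ is bounded as well. We do not need a density, the restriction $\delta\le1$, a bound on $\theta_0^\beta$, or uniformity of the rates over all $\beta>0$.
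\end{remark}

\begin{remark}[Two conventions made explicit]
First, \cite{cas} uses the invertibility of $\Sigma_2$ without listing it. The inverse appears in their formula for $\rho_\psi$, and \eqref{eq:id} does not determine $\psi_0$ without it.

Second, \cite{cas} takes the definition of critical radius from \cite{cnss}, where it is applied to the star hull of a bounded class of differences. Their proof uses it through \cite{fs}, where the class is bounded and centered at the target. Assumption~\ref{ass:nuis} accepts either form. The absolute value in \eqref{eq:crit}, which \cite{cnss} omits, changes the radius by a factor of at most two, because a star hull contains $0$ and is closed under shrinking.

Some centering is necessary. Suppose that $d=1$, $X$ is atomless, $h^*\equiv1/2$ and $\hat r=r^*$. Let $\hat h$ equal $1/2+n^{-1/3}\tilde\Phi_i$ at each $X_i$ and $1/2$ elsewhere. Then $\|\hat h-h^*\|_2=0$, and the uncentered class $\{1/2+n^{-1/3}f:|f|\le2B\}$ has a critical radius $O(n^{-1/3})$. Yet using $\hat h$ in place of $h^*$ shifts $\hat\psi$ by $-n^{-1/3}$.
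\end{remark}

\section{Asymptotic Linearity of the Estimated Policy Value}\label{sec:value}

The result of \cite{cas} on the optimal value follows by using the same linearization once more. Let $\mu_\infty(S)$ be the average of $\mu(t,S)$ over the maximizers of $\theta_0^\trans\mu(t,S)$, and put $D_1=M-\mu_\infty(S)$. The optimal value and its estimate are
\[
V^*=\E(Y-\psi_0^\trans D-\theta_0^\trans D_1),\qquad
\hat V=\En\Big\{Y-F_{\hat\psi}-(\hat\theta^\beta)^\trans M+\softmax_t\,(\hat\theta^\beta)^\trans\mu(t,S)\Big\}.
\]

\begin{corollary}[Optimal Value]\label{cor:value}
In addition to Assumptions~\ref{ass:reg}--\ref{ass:nuis}, suppose that $\max_t\|\mu(t,S)\|\le B$ almost surely. Suppose also that Assumption~\ref{ass:margin} holds for the gaps of $\theta_0^\trans\mu(t,S)$, possibly with other constants $L,\delta$. Then $\hat V-V^*=\En\rho_V+o_p(n^{-1/2})$, where
\[
\rho_V=Y-\psi_0^\trans D-\theta_0^\trans D_1-V^*-\E(D)^\trans\rho_\psi-\E(D_1)^\trans\rho_\theta .
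\]
\end{corollary}

As in \cite{cas}, all of these limits are taken at a fixed distribution of $Z$.

\appendix
\section*{Appendix}

\section{Preliminary Definitions and Standard Inequalities}

Below, $W$ stands for either $S$ or $X$, and we make the usual assumption that suprema are measurable. Let $\mcF$ be a class of functions of $W$ with values in $[-b,b]$. Suppose that, for each $z$, the map $\ell(\cdot,z)$ is $C$-Lipschitz on $[-b,b]$ and $\ell(0,z)=0$. Then
\begin{equation}\label{eq:sc}
\E\sup_{f\in\mcF}\big|(\En-\E_Z)\,\ell(f(W),Z)\big|
\le2\,\E\sup_{f\in\mcF}\big|\En\{\varepsilon\,\ell(f(W),Z)\}\big|
\le4C\,\E\sup_{f\in\mcF}|\En(\varepsilon f)| .
\end{equation}
The first inequality is symmetrization \cite[Lemma 2.3.1]{vw}. The second is contraction \cite[Theorem 4.12]{lt}, applied conditionally on the data.

\begin{definition}[Admissible Fit]\label{def:adm}
Let $A$ be a bounded real function of $Z$ that does not depend on $n$, and let $a(W)=\E(A\mid W)$. A fit $\hat a$ is \emph{admissible} for $A$ if:
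\begin{enumerate}
\item[(i)] $\|\hat a-a\|_2=o_p(n^{-1/4})$;
\item[(ii)] $\hat a$ lies in a deterministic class $\mcG_n$ of functions of $W$ bounded by $B$, and $\mcG_n-g_n$ has a critical radius $\kappa_n=o(n^{-1/4})$ for some deterministic $g_n$ with $\|g_n-a\|_2=o(n^{-1/4})$.
\end{enumerate}
\end{definition}

Given (i), it is also enough that $\mcG_n-\mcG_n$ have such a radius. Indeed, $\inf_{g\in\mcG_n}\|g-a\|_2$ is deterministic and at most $\|\hat a-a\|_2$, so it is $o(n^{-1/4})$. Any $g_n\in\mcG_n$ that attains the infimum to within $1/n$ will then do. In particular, Assumption~\ref{ass:nuis} makes all coordinates of $\hat h,\hat r,\hat q,\hat p_1$ admissible.

\section{Main Lemma: Linearizing the Softmax}\label{app:softmax}

Define the linearization error
\[
R_\psi(X)=\softmax_t\psi^\trans\phi(t,X)-\psi^\trans\phi_\infty(X).
\]

\begin{lemma}[Softmax Linearization]\label{lem:softmax}
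Suppose that $\max_t\|\phi(t,X)\|\le B$ almost surely and that Assumption~\ref{ass:margin} holds. Let $\bar\psi=\psi_0+O_p(n^{-1/2})$, with arbitrary dependence on the sample. Then
\[
\En|R_{\bar\psi}|=o_p(n^{-1/2}),\qquad\|R_{\bar\psi}\|_2=o_p(n^{-1/4}).
\]
\end{lemma}

\begin{proof}
Put $\eta=2B\|\bar\psi-\psi_0\|$. Since $\beta=o(n^{1/2})$, the event $\beta\eta\le1$ has probability tending to one, and we work on it. Fix a value of $X$ and let $x_t=\bar\psi^\trans\{\phi(t,X)-\phi_\infty(X)\}$. The softmax commutes with adding a constant, and $\psi_0^\trans\{\phi(t,X)-\phi_\infty(X)\}=-\Delta_t$. Therefore
\[
R_{\bar\psi}=\frac{\sum_tx_te^{\beta x_t}}{\sum_te^{\beta x_t}},\qquad
\sum_{t\in\mcM}x_t=0,\qquad|x_t+\Delta_t|\le\eta .
\]
By the middle identity some $x_t$ is non-negative, so the denominator is at least $1$. The same identity, with $|e^y-1|\le2|y|$ for $|y|\le1$, bounds the contribution of the optimal treatments to the numerator:
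\[
\Big|\sum_{t\in\mcM}x_te^{\beta x_t}\Big|=\Big|\sum_{t\in\mcM}x_t\,(e^{\beta x_t}-1)\Big|\le2K\beta\eta^2 .
\]
For every other treatment, $|x_t|\le\Delta_t+1/\beta$ and $e^{\beta x_t}\le e^{1-\beta\Delta_t}$. Hence
\begin{equation}\label{eq:key}
|R_{\bar\psi}|\le2K\beta\eta^2+G,\qquad
G=\frac{e}{\beta}\sum_{t:\,\Delta_t>0}(1+\beta\Delta_t)\,e^{-\beta\Delta_t}.
\end{equation}

The function $G$ of $X$ does not involve $\bar\psi$. Since $(1+y)e^{-y}=\int_y^\infty se^{-s}\,ds$, Fubini's theorem and Assumption~\ref{ass:margin} give
\[
\E G=\frac e\beta\sum_t\int_0^\infty se^{-s}\,\Pr(0<\Delta_t\le s/\beta)\,ds
\le\frac{eKL\,\Gamma(2+\delta)}{\beta^{1+\delta}}=o(n^{-1/2}).
\]
So $\En G=o_p(n^{-1/2})$ by Markov's inequality. Also $\beta\eta^2=O_p(\beta/n)=o_p(n^{-1/2})$. By \eqref{eq:key}, both $\En|R_{\bar\psi}|$ and $\E_Z|R_{\bar\psi}|$ are $o_p(n^{-1/2})$. Finally, $|R_{\bar\psi}|\le\max_t|x_t|\le2B\|\bar\psi\|$, so $\|R_{\bar\psi}\|_2^2\le2B\|\bar\psi\|\,\E_Z|R_{\bar\psi}|=o_p(n^{-1/2})$.
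\end{proof}

\begin{remark}
Each term of \eqref{eq:key} accounts for one end of the temperature range. Exact ties cost $\beta/n$, and near ties cost $\beta^{-1-\delta}$. The range in the theorem is precisely the one in which both are $o(n^{-1/2})$.
\end{remark}

\section{Products of Estimated Residuals}

\begin{lemma}[Residual Replacement]\label{lem:resid}
Let $\hat a$ and $\hat a'$ be admissible for $A$ and $A'$, with the same conditioning variable $W$. Then
\[
\En(\hat a-a)^2=o_p(n^{-1/2}),\qquad
\En\{(A-\hat a)(A'-\hat a')\}=\En\{(A-a)(A'-a')\}+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Choose a deterministic $s_n=o(n^{-1/4})$ with $s_n\ge\max(\kappa_n,\|g_n-a\|_2)$ and $\Pr(\|\hat a-a\|_2\le s_n)\to1$. With probability tending to one, $\hat a-a$ belongs to the uniformly bounded class
\[
\mcF_n=\{g-a:\ g\in\mcG_n,\ \|g-a\|_2\le s_n\}.
\]
For each such $g$, the function $\frac{\kappa_n}{2s_n}(g-g_n)$ lies in $\mathrm{star}(\mcG_n-g_n)$ and has norm at most $\kappa_n$. Write $g-a=(g-g_n)+(g_n-a)$. Using \eqref{eq:crit} for the first part and the variance for the second, we get
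\[
\E\sup_{f\in\mcF_n}|\En(\varepsilon f)|\le2s_n\kappa_n+s_nn^{-1/2}=o(n^{-1/2}).
\]
Apply \eqref{eq:sc} to $\ell(x,Z)=x^2$ and to $\ell(x,Z)=x\,\{A'-a'(W)\}$. For $f\in\mcF_n$, the corresponding means satisfy $\E f^2\le s_n^2$ and $\E\{f\,(A'-a')\}=0$. Markov's inequality now gives
\[
\En(\hat a-a)^2=o_p(n^{-1/2}),\qquad\En\{(\hat a-a)(A'-a')\}=o_p(n^{-1/2}).
\]
The same holds with the two fits interchanged. The two sample products in the statement differ by
\[
\En\{(\hat a-a)(\hat a'-a')\}-\En\{(\hat a-a)(A'-a')\}-\En\{(\hat a'-a')(A-a)\}.
\]
Each term is $o_p(n^{-1/2})$, the first by the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Main Theorem~\ref{thm:main}}\label{app:main}

The residuals $U_2$ and $U_1$ differ from the scalar factors in \eqref{eq:id} by functions of $X$ and of $S$, respectively. Since $\E(\tilde\Phi\mid X)=0$ and $\E(\tilde M\mid S)=0$, we have $\E(\tilde\Phi U_2)=0$ and $\E(\tilde MU_1)=0$. Thus $\rho_\psi$ and $\rho_\theta$ have mean zero. They are bounded by Assumption~\ref{ass:reg}, so their sample averages are $O_p(n^{-1/2})$.

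\paragraph{The second period parameter.}
By \eqref{eq:psihat} and Lemma~\ref{lem:resid}, applied entrywise with $W=X$,
\[
\En(\check\Phi\check\Phi^\trans)\,(\hat\psi-\psi_0)=\En\{\check\Phi\,(\check Y-\psi_0^\trans\check\Phi)\}=\En(\tilde\Phi U_2)+o_p(n^{-1/2}).
\]
The same lemma and the law of large numbers give $\En(\check\Phi\check\Phi^\trans)=\Sigma_2+o_p(1)$. Hence $\hat\psi-\psi_0=\En\rho_\psi+o_p(n^{-1/2})$. In particular, Lemma~\ref{lem:softmax} applies to $\hat\psi$.

\paragraph{Admissibility of $\hat p_2$.}
By the definitions of $F_\psi$, $D$ and $R_\psi$,
\begin{equation}\label{eq:F}
F_\psi=\psi_0^\trans D+(\psi-\psi_0)^\trans D-R_\psi .
\end{equation}
Conditional expectation is a contraction in $L_2$, so for every $\psi$,
\[
\|p^*_{2,\beta,\psi}-p_2^*\|_2\le2B\|\psi-\psi_0\|+\|R_\psi\|_2 .
\]
By Lemma~\ref{lem:softmax}, the right side is $o_p(n^{-1/4})$ at $\psi=\hat\psi$ and $o(n^{-1/4})$ at $\psi=\psi_0$. The first fact, with Assumption~\ref{ass:nuis} and $\Pr(\hat\psi\in\mathcal N)\to1$, gives $\|\hat p_2-p_2^*\|_2=o_p(n^{-1/4})$. The second shows that $p^*_{2,\beta,\psi_0}$ is an allowed center $g_n$ in Definition~\ref{def:adm}. So $\hat p_2$ is admissible for the fixed variable $\psi_0^\trans D$.

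\paragraph{The first period parameter.}
Substituting \eqref{eq:F} into \eqref{eq:thetahat} gives the exact identity
\begin{align*}
\En(\hat M\hat M^\trans)\,(\hat\theta^\beta-\theta_0)
={}&\En\big[\hat M\,\{\hat Y-(\psi_0^\trans D-\hat p_2)-\theta_0^\trans\hat M\}\big]\\
&-\En(\hat MD^\trans)\,(\hat\psi-\psi_0)+\En(\hat MR_{\hat\psi}).
\end{align*}
Apply Lemma~\ref{lem:resid} with $W=S$ to $Y$, $\psi_0^\trans D$ and the coordinates of $M$. It shows that the matrix on the left is $\Sigma_1+o_p(1)$ and that the first term on the right is $\En(\tilde MU_1)+o_p(n^{-1/2})$. It also gives $\En\|\hat M-\tilde M\|^2=o_p(1)$, so $\En(\hat MD^\trans)=\E(\tilde MD^\trans)+o_p(1)$ by the Cauchy--Schwarz inequality and the law of large numbers. The last term is $o_p(n^{-1/2})$ by Lemma~\ref{lem:softmax}, because $\hat M$ is uniformly bounded. Inserting the expansion of $\hat\psi$, we obtain
\[
\{\Sigma_1+o_p(1)\}\,(\hat\theta^\beta-\theta_0)=\En\big\{\tilde MU_1-\E(\tilde MD^\trans)\,\rho_\psi\big\}+o_p(n^{-1/2}).
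\]
Hence $\hat\theta^\beta-\theta_0=\En\rho_\theta+o_p(n^{-1/2})$. The coverage statements follow from the central limit theorem for i.i.d.\ variables and Slutsky's lemma. \qed

\section{Omitted Proof from Section~\ref{sec:value}}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Apply Lemma~\ref{lem:softmax} to $\hat\psi$, and again with $(\mu,S,\theta_0,\hat\theta^\beta)$ in place of $(\phi,X,\psi_0,\bar\psi)$. This gives
\[
\hat V=\En(Y-\psi_0^\trans D-\theta_0^\trans D_1)-(\En D)^\trans(\hat\psi-\psi_0)-(\En D_1)^\trans(\hat\theta^\beta-\theta_0)+o_p(n^{-1/2}).
\]
The claim follows from Theorem~\ref{thm:main} and the law of large numbers for $D$ and $D_1$.
\end{proof}

\end{document}
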